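# Frequency Dominance of Fractional Graph Laplacian ODEs on Arbitrary Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oversmoothing of a graph neural ODE is measured by the long-time behavior of its normalized Dirichlet energy. For ODEs driven by a fractional graph Laplacian, Maskey et al. (2023) determined this behavior when the normalized adjacency is normal or the exponent is $\alpha=1$, and left the general directed case open. We treat every directed graph and every real exponent. We give a formula for the energy of the dominant modes and confine it to an explicit interval that depends only on $\alpha$ and the dominant eigenvalue. For the fractional heat and Schrödinger equations, the energy either converges to a weighted mean of these values or oscillates around it. In the known cases the interval is a point or the energy sits at one of its endpoints. In general, the interval cannot be reduced. In particular, for every positive $\alpha\ne1$, the alternative between lowest- and highest-frequency dominance fails on directed graphs.

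## 1 Introduction

Graph neural networks (GNNs) compute node representations by repeatedly mixing the features of neighboring nodes. After many layers, this mixing can erase the differences between nodes, an effect called *oversmoothing* (Oono and Suzuki, 2020; Cai and Wang, 2020). On a directed graph with adjacency matrix $A=(a_{i,j})$, Maskey et al. (2023) quantify it by the *Dirichlet energy*
$$
\mathscr E(x)=\frac14\sum_{i,j=1}^N a_{i,j}\left\|\frac{x_i}{\sqrt{d_i^{\rm in}}}-\frac{x_j}{\sqrt{d_j^{\rm out}}}\right\|_2^2 .
$$
This paper asks where the energy of the normalized features ends up when they evolve under a fractional graph Laplacian.

### 1.1 Frequency Dominance

Di Giovanni et al. (2023) studied linear graph neural ODEs with symmetric weights on undirected graphs. They showed that, apart from a borderline case, the dynamics select the lowest or the highest graph frequency. Maskey et al. (2023, Theorem 5.3) extended this alternative to all positive fractional powers of the normalized adjacency $L$, and showed that negative powers select one of two middle frequencies. They also covered directed graphs with normal $L$, and the exponent $\alpha=1$ (their Theorem 5.6), under conditions on the leftmost eigenvalue.

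Later work explains oversmoothing and rank collapse for general aggregation matrices through dominant eigenvectors (Roth and Liebig, 2023; Roth, 2024), or builds directed filters that commute with the graph operator (Chan et al., 2026). In all these settings, the propagation shares its eigenvectors with the graph operator.

### 1.2 Fractional Laplacians on Directed Graphs

The fractional Laplacian $L_\alpha$ of Maskey et al. (2023) raises the singular values of $L$ to the power $\alpha$. It is thus a generalized matrix function (Hawkins and Ben-Israel, 1973; Arrigo et al., 2016). If $L$ is not normal, then $L_\alpha$ and $L$ have in general different eigenvectors. The first matrix drives the dynamics, while the second defines the energy.

Maskey et al. (2023) point out this obstacle after the proof of their Theorem 5.6. They observe that the solution can still align with an eigenvector of $L_\alpha$, but they do not determine its energy. Their experiments suggest that the undirected picture persists, and they pose the directed analysis as a future direction. We know of no later solution.

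### 1.3 Main Contributions

We first compute the energy of an eigenvector of $L_\alpha$ and bound it in terms of its eigenvalue alone. The bounds involve neither the size of the graph nor its departure from normality.

We then prove a frequency dominance theorem for all directed graphs and all real exponents (Theorem 4.2). It allows complex and non-diagonalizable channel mixing, as well as several dominant eigenvalues. It contains Theorems 5.3 and 5.6 of Maskey et al. (2023).

Finally, we show that the bounds are sharp and that the undirected picture does not persist. A graph with three nodes already produces both oscillations and limits that are not graph frequencies. On larger graphs, the limits at finitely many exponents in $(0,1)$ can be prescribed independently, to any accuracy (Theorem 5.2).

## 2 Preliminaries

A directed graph $\mathcal G$ on $N$ nodes is given by weights $a_{i,j}\ge0$, where $a_{i,j}$ belongs to the edge from $j$ to $i$. It is *simple* if $a_{i,j}\in\{0,1\}$ and $a_{i,i}=0$. We assume that the degrees $d_i^{\rm in}=\sum_ja_{i,j}$ and $d_j^{\rm out}=\sum_ia_{i,j}$ are positive. The *symmetrically normalized adjacency* (SNA) is $L=D_{\rm in}^{-1/2}AD_{\rm out}^{-1/2}$.

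We write $\langle x,y\rangle=\operatorname{trace}(x^{\mathsf H}y)$, and use $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|$ for the spectral norm. The spectrum $\lambda(M)=\{\lambda_i(M)\}$ is ordered by increasing real part. The Cauchy–Schwarz inequality gives $\|L\|\le1$, and expanding the square gives $\mathscr E(x)=\frac12\Re\langle x,(I-L)x\rangle$.

**Fractional powers.** Let $M=U\Sigma V^{\mathsf H}$ be a compact singular value decomposition, so that $\Sigma$ contains only the positive singular values $\sigma_i$. For $\alpha\in\mathbb R$, put
$$
M_\alpha=U\Sigma^\alpha V^{\mathsf H},\qquad f_\alpha(z)=z|z|^{\alpha-1},\qquad f_\alpha(0)=0 .
$$
The operation $M\mapsto M_\alpha$ respects direct sums and Kronecker products, and $(OMO')_\alpha=OM_\alpha O'$ for unitary $O,O'$. Hence, on a normal matrix, it keeps the eigenvectors and applies $f_\alpha$ to the eigenvalues. We study
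$$
x'(t)=-L_\alpha\, x(t)\,W,\qquad x(0)=x_0,\qquad W\in\mathbb C^{K\times K}. \tag{1}
$$
Real symmetric $W$ gives the fractional heat equation. Replacing $W$ by $-iW$, with $W$ normal, gives the fractional Schrödinger equation. Unless specified, "almost all initial values" may be read in $\mathbb R^{N\times K}$ or in $\mathbb C^{N\times K}$.

**Frequencies.** The *frequency* of $x\neq0$ is
$$
\phi(x)=2\,\mathscr E\!\left(\frac{x}{\|x\|_2}\right)=1-\frac{\Re\langle x,Lx\rangle}{\|x\|_2^2}\in[0,2].
$$
The *graph frequencies* are the numbers $1-\Re\nu$ with $\nu\in\lambda(L)$. As in Maskey et al. (2023), a solution is *$\lambda$-frequency-dominant* ($\lambda$-FD) if $\phi(x(t))\to\lambda$. It is *lowest-* or *highest-frequency-dominant* (LFD or HFD) if $\lambda$ is the smallest or the largest graph frequency.

## 3 Dirichlet Energy of Fractional Eigenvectors

In this section, we relate the eigenvalues of $L_\alpha$ to the quadratic form of $L$. The proofs are in Appendix A.

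**Definition 3.1.** For $m>0$ and $\alpha\ne0$, let $I_\alpha(m)$ be the closed interval with endpoints $m^{\operatorname{sign}\alpha}$ and $m^{1/\alpha}$.

**Proposition 3.2.** *Let $M=U\Sigma V^{\mathsf H}\in\mathbb C^{N\times N}$ with $\|M\|\le1$, and let $\alpha\in\mathbb R$. Suppose that $y\in\mathbb C^{N\times K}$ satisfies $M_\alpha y=\mu y$ and $\|y\|_2=1$. Then*
$$
\langle y,My\rangle=\mu\,\big\|\Sigma^{(1-\alpha)/2}U^{\mathsf H}y\big\|_2^2 . \tag{2}
$$
*If $\mu\neq0$, then $\langle y,My\rangle=r\mu/|\mu|$ with $r>0$, and the following holds.*

- *$(\alpha>0)$ We have $r\in I_\alpha(|\mu|)$.*
- *$(\alpha=0)$ We have $r\le|\mu|$.*
- *$(\alpha<0)$ We have $r\le\max I_\alpha(|\mu|)$. If $\ker M=\ker M^{\mathsf H}$, then $r\in I_\alpha(|\mu|)$.*

The kernel condition holds for all invertible and all normal matrices. Identity (2) adapts a classical argument on the spectrum of a product with a positive definite factor (Horn and Johnson, 1991, Section 1.7). The bounds come from a second observation: the eigenvalue equation controls one moment of the distribution of $y$ over the singular values.

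For normal matrices, $r=|\mu|^{1/\alpha}$. The next result shows that this value is exceptional.

**Proposition 3.3.** *In Proposition 3.2, let $\mu\ne0$ and $\alpha\notin\{-1,0,1\}$. If $\alpha<0$, assume also $\ker M=\ker M^{\mathsf H}$. Put $\nu=f_{1/\alpha}(\mu)$. Then $r=|\mu|^{1/\alpha}$ if and only if $My=\nu y$ and $M^{\mathsf H}y=\bar\nu y$.*

## 4 Frequency Dominance for Arbitrary Directed Graphs

We begin by identifying the modes of (1) that grow fastest. Let $p(\mu)+1$ be the size of the largest Jordan block of $L_\alpha$ for $\mu$, and let $q(w)+1$ be that of $W$ for $w$.

**Definition 4.1.** The *growth rate* of (1) is
$$
\gamma=\max\{-\Re(\mu w):\ \mu\in\lambda(L_\alpha),\ w\in\lambda(W)\}.
$$
The *order* of a pair $(\mu,w)$ is $p(\mu)+q(w)$ if $\mu\ne0$, and $p(0)$ if $\mu=0$. A pair is *dominant* if it attains $\gamma$ and has the largest order among the pairs that do.

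**Theorem 4.2.** *Let $\mathcal G$ be a directed graph with SNA $L=U\Sigma V^{\mathsf H}$, let $\alpha\in\mathbb R$, and let $W\in\mathbb C^{K\times K}$. Suppose that $W$ is invertible or $\gamma>0$. Let $(\mu_1,w_1),\dots,(\mu_J,w_J)$ be the dominant pairs. For almost all initial values, there are linearly independent $y_1,\dots,y_J\in\mathbb C^{N\times K}$ with $L_\alpha y_j=\mu_jy_j$ such that*
$$
\phi(x(t))=\phi(y(t))+O(1/t),\qquad y(t)=\sum_{j=1}^Je^{-it\Im(\mu_jw_j)}y_j . \tag{3}
$$
*The error decays exponentially if the dominant pairs have order $0$. Put*
$$
\phi_j=\phi(y_j),\qquad \phi_*=\frac{\sum_j\|y_j\|_2^2\,\phi_j}{\sum_j\|y_j\|_2^2}.
$$

*(i) Location. For every $j$,*
$$
\phi_j=1-\Re(\mu_j)\,\frac{\|\Sigma^{(1-\alpha)/2}U^{\mathsf H}y_j\|_2^2}{\|y_j\|_2^2}.
$$
*The number $1-\phi_j$ has the sign of $\Re\mu_j$, and the following holds.*

- *$(\alpha>0)$ $\phi_j$ lies between $1-\Re\mu_j$ and $1-\Re f_{1/\alpha}(\mu_j)$.*
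- *$(\alpha=0)$ $\phi_j$ lies between $1-\Re\mu_j$ and $1$.*
- *$(\alpha<0)$ If $\ker L=\ker L^{\mathsf H}$, then $\phi_j$ lies between $1-\Re f_{-1}(\mu_j)$ and $1-\Re f_{1/\alpha}(\mu_j)$. In general, it lies in the convex hull of these two numbers and $1$.*

*(ii) Convergence. If $J=1$, or if $W$ is normal and the $w_j$ are distinct, then the solution is $\phi_*$-FD.*

*(iii) Oscillation. If $W$ is normal, or if the products $\mu_jw_j$ are distinct, then either the solution is $\phi_*$-FD or*
$$
\liminf_{t\to\infty}\phi(x(t))<\phi_*<\limsup_{t\to\infty}\phi(x(t)).
$$

We prove Theorem 4.2 and its consequences in Appendix B. Some hypothesis on $W$ is needed, because for $W=0$ the features never move. Since $W$ is normal in both the heat and the Schrödinger equation, part (iii) applies to both. If the eigenspace of $\mu_j$ is one-dimensional, then $\phi_j$ does not depend on the initial value.

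The theorem takes a simple form in three cases.

**Corollary 4.3.** *In Theorem 4.2, suppose that $\alpha=1$, or that $\alpha=-1$ and $\ker L=\ker L^{\mathsf H}$, or that $\alpha\ne0$ and $L$ is normal. Then $\lambda(L_\alpha)=f_\alpha(\lambda(L))$, and $\phi_j=1-\Re f_{1/\alpha}(\mu_j)$ is a graph frequency.*

To recover Theorem 5.3 of Maskey et al. (2023), let $\mathcal G$ be simple and undirected, and let $W$ be normal with an eigenvalue off the imaginary axis. As $L$ has eigenvalues of both signs, $\gamma>0$. Each $\mu_j$ is an extreme eigenvalue of $L_\alpha$, and the $w_j$ are distinct. Thus (ii) applies. The number $f_{1/\alpha}(\mu_j)$ is an extreme eigenvalue of $L$ if $\alpha>0$, and the positive or negative eigenvalue nearest to $0$ if $\alpha<0$. Their Theorem 5.6 follows in the same way from the case $\alpha=1$. If both extreme eigenvalues are dominant, then $\phi_*$ mixes the two frequencies, so this borderline case has to be excluded from the earlier statements.

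The architecture of Maskey et al. (2023) uses a complex diagonal $W$. In this class, convergence is typical on every graph.

**Corollary 4.4.** *Fix a directed graph and $\alpha\in\mathbb R$. For almost all complex diagonal $W$, the dominant pairs share one eigenvalue $\mu$, which is a vertex of the convex hull of $\lambda(L_\alpha)$. For almost all initial values, the solution is then $\phi_*$-FD.*

We can also decide when the normalized energy vanishes in the limit. Recall that $1\in\lambda(L)$ if and only if $\mathcal G$ is *weakly balanced* (Maskey et al., 2023, Proposition 3.5).

**Corollary 4.5.** *In Theorem 4.2, let $\alpha>0$. Then $\phi(x(t))\to0$ if and only if $\mu_j=1$ for all $j$, and this requires $\mathcal G$ to be weakly balanced. If $\mathcal G$ is weakly balanced and $W$ is real symmetric, it happens whenever*
$$
\lambda_1(W)<\min\{0,\ \lambda_K(W)\,\Re\lambda_1(L_\alpha)\}.
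$$

**Remark 4.6.** Theorem 4.2 also holds for the explicit Euler scheme $x_{t+1}=x_t-hL_\alpha x_tW$ with any step size $h\in\mathbb C\setminus\{0\}$. One replaces $-\Re(\mu w)$ by $\log|1-h\mu w|$ and $-\Im(\mu w)$ by $\arg(1-h\mu w)$, and assumes $\gamma>-\infty$. See Appendix B.3.

## 5 Sharpness of the Frequency Analysis

This section shows that neither the oscillations nor the intervals in Theorem 4.2 can be removed. The proofs are in Appendix C.

### 5.1 A Graph with Three Nodes

**Proposition 5.1.** *The simple graph with edges $1\to2$, $2\to1$, $2\to3$, $3\to1$ has the graph frequencies $0$ and $3/2$. Let $K=1$ and $W=1$, and put*
$$
s=2^{-\alpha},\qquad \alpha_*=\log_2\frac{7+3\sqrt5}{2}\approx2.78 .
$$
*For almost all real initial values, the following holds.*

- *$(|\alpha|<\alpha_*)$ We have $\liminf\phi(x(t))=5/4$ and $\limsup\phi(x(t))=7/4$.*
- *$(|\alpha|>\alpha_*)$ The solution is $\lambda$-FD with*
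$$
\lambda=\frac32+\frac{\sqrt{s^2-7s+1}}{6(1-s)} .
$$

For instance, $\alpha=3$ gives $\lambda=11/7$, which exceeds the highest graph frequency.

### 5.2 Positive Exponents

On an undirected graph with one channel, the limit is the same for all $\alpha>0$. On directed graphs, it can take any value that Theorem 4.2 permits, up to an arbitrarily small error.

**Theorem 5.2.** *Let $\alpha_1,\dots,\alpha_S\in(0,1)$ be distinct, or let $S=1$ and $\alpha_1>1$. For each $k$, choose $\mu_k\in\mathbb C$ with $0<|\mu_k|<1$ and $r_k\in I_{\alpha_k}(|\mu_k|)$. For every $\varepsilon>0$, there is a strongly connected simple directed graph with the following properties.*

*(a) Every eigenvalue of $L$ has modulus less than $\varepsilon$.*

*(b) For each $k$, equation (1) with $K=1$, $\alpha=\alpha_k$ and $W=-\bar\mu_k$ has a single dominant pair. The corresponding eigenvalue of $L_{\alpha_k}$ is simple and within $\varepsilon$ of $\mu_k$, and its unit eigenvector $v$ satisfies*
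$$
\big|\langle v,Lv\rangle-r_k\mu_k/|\mu_k|\big|<\varepsilon .
$$

By Theorem 4.2, almost all solutions in (b) are $\lambda$-FD with $\lambda$ within $\varepsilon$ of $1-r_k\Re\mu_k/|\mu_k|$. Real $\mu_k$ correspond to the heat equation. Its limits can therefore approximate any prescribed numbers in $[0,2]$, while all graph frequencies stay within $\varepsilon$ of $1$. In particular, $\alpha=1$ is the only positive exponent for which a single dominant pair forces the heat equation to be LFD or HFD on every directed graph.

### 5.3 Negative Exponents

If $\alpha<0$ and $L$ is invertible, every eigenvalue of $L_\alpha$ has modulus at least $1$. The next result proves sharpness for a dense set of such values.

**Proposition 5.3.** *Let $\alpha<0$ and $|\mu|>1$, with $\mu/|\mu|$ a root of unity. Let $r$ be an interior point of $I_\alpha(|\mu|)$. There is a strongly connected weighted graph with invertible SNA such that $(\mu,-\bar\mu)$ is the only dominant pair for $K=1$ and $W=-\bar\mu$. The eigenvalue $\mu$ is simple, and its unit eigenvector satisfies $\langle v,Lv\rangle=r\mu/|\mu|$.*

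**Remark 5.4.** For $\alpha<0$, no positive lower bound on $r$ holds without the kernel condition. Take $A=L=\frac13\mathbf 1\mathbf 1^{\mathsf T}+\sigma uv^{\mathsf T}$, where $\sigma>0$ is small and $u,v\in\mathbb R^3$ are unit vectors orthogonal to $\mathbf 1$ with $v^{\mathsf T}u=-m\sigma^{-\alpha}$. Then $L_\alpha u=-mu$, while $r=m\sigma^{1-\alpha}\to0$ as $\sigma\to0$.

## 6 Conclusion

We extended the frequency analysis of fractional Laplacian ODEs to all directed graphs and all real exponents. The dominant eigenvalues of $L_\alpha$ confine the limiting frequency, or the value around which it oscillates, to explicit intervals. These intervals are sharp. For positive $\alpha\neq1$, the limit can be far from every graph frequency.

**Limitations and Future Work.** The constant in the error term of (3) depends on the graph, the parameters and the initial value. If $W$ is not normal and two dominant pairs have the same product, we obtain only (3) and part (i) of Theorem 4.2. For negative exponents, our sharpness result uses weighted graphs, and we do not know the exact range for simple ones. The graphs in Theorem 5.2 are large and far from balanced, and it would be interesting to know how much of the interval occurs on real-world networks.

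## A Appendix for Section 3

**Proof of Proposition 3.2.** Put $Q=U\Sigma^{1-\alpha}U^{\mathsf H}$. Then $M=QM_\alpha$, so $My=\mu Qy$. This gives (2).

Let $m=|\mu|>0$. The columns of $y=\mu^{-1}M_\alpha y$ lie in the range of $U$. Hence the numbers $\pi_i=\|u_i^{\mathsf H}y\|_2^2$, where $u_i$ is the $i$-th column of $U$, sum to $1$. By (2),
$$
r=m\sum_i\pi_i\sigma_i^{1-\alpha}>0 . \tag{4}
$$
For $\alpha=0$, this gives $r\le m$, because $\sigma_i\le1$.

Multiplying $M_\alpha y=\mu y$ by $\Sigma^{-\alpha}U^{\mathsf H}$ gives $V^{\mathsf H}y=\mu\Sigma^{-\alpha}U^{\mathsf H}y$. Therefore
$$
\sum_i\pi_i\sigma_i^{-2\alpha}=m^{-2}\|V^{\mathsf H}y\|_2^2\le m^{-2}. \tag{5}
$$
If $\ker M=\ker M^{\mathsf H}$, then $U$ and $V$ have the same range, and (5) is an equality.

For $\alpha\ne0$, let $X$ be the random variable that equals $\sigma_i^{-2\alpha}$ with probability $\pi_i$, and put $b=(\alpha-1)/(2\alpha)$. Then
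$$
r=m\,\mathbb E[X^b],\qquad \mathbb EX\le m^{-2},\qquad m\cdot m^{-2b}=m^{1/\alpha}.
$$
We apply Jensen's inequality in four ranges.

- If $0<\alpha\le1$, then $X\ge1$ and $b\le0$. Hence $m^{-2b}\le(\mathbb EX)^b\le\mathbb E[X^b]\le1$, so $m^{1/\alpha}\le r\le m$.
- If $\alpha\ge1$, then $X\ge1$ and $0\le b<1/2$. Hence $1\le\mathbb E[X^b]\le(\mathbb EX)^b\le m^{-2b}$, so $m\le r\le m^{1/\alpha}$.
- If $-1\le\alpha<0$, then $X\le1$ and $b\ge1$. Hence $(\mathbb EX)^b\le\mathbb E[X^b]\le\mathbb EX$. So $r\le m^{-1}$, and $r\ge m^{1/\alpha}$ if (5) is an equality.
- If $\alpha\le-1$, then $X\le1$ and $1/2<b\le1$. Hence $\mathbb EX\le\mathbb E[X^b]\le(\mathbb EX)^b$. So $r\le m^{1/\alpha}$, and $r\ge m^{-1}$ if (5) is an equality. ∎

**Proof of Proposition 3.3.** If $My=\nu y$, then $r=|\nu|=m^{1/\alpha}$. Conversely, suppose $r=m^{1/\alpha}$, that is, $\mathbb E[X^b]=m^{-2b}$. In each of the four ranges, this forces $\mathbb E[X^b]=(\mathbb EX)^b$. As $b\notin\{0,1\}$, strict convexity or concavity shows that $X$ is constant, and so $X=m^{-2}$.

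Thus $\sigma_i=m^{1/\alpha}$ whenever $\pi_i>0$. It follows that $My=\mu Qy=\nu y$ and $\|M^{\mathsf H}y\|_2=|\nu|$. Since $\langle y,M^{\mathsf H}y\rangle=\bar\nu$, equality holds in the Cauchy–Schwarz inequality, and $M^{\mathsf H}y=\bar\nu y$. ∎

## B Appendix for Section 4

We expand the solution in generalized eigenvectors, as do Maskey et al. (2023) and Roth (2024). To apply Proposition 3.2, we need the leading coefficients to be true eigenvectors of $L_\alpha$.

Let $P_\mu$ and $R_w$ be the spectral projections of $L_\alpha$ and $W$. The space $\mathbb C^{N\times K}$ is the direct sum of the subspaces $\mathcal X_{\mu,w}=\{P_\mu xR_w:x\in\mathbb C^{N\times K}\}$. On $\mathcal X_{\mu,w}$, define the commuting maps $\mathcal N_1x=(L_\alpha-\mu I)x$ and $\mathcal N_2x=x(W-wI)$. Then
$$
L_\alpha xW=\mu w\,x+\mathcal Nx,\qquad \mathcal N=w\mathcal N_1+\mu\mathcal N_2+\mathcal N_1\mathcal N_2 .
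$$

**Lemma B.1.** *If $w\ne0$ and $(\mu,w)$ has order $\ell$, then $\mathcal N^{\ell+1}=0$, $\mathcal N^\ell\ne0$ and $\mathcal N_1\mathcal N^\ell=0$.*

*Proof.* Write $p=p(\mu)$ and $q=q(w)$. We have $\mathcal N_1^{p+1}=\mathcal N_2^{q+1}=0$. Also $\mathcal N_1^p\mathcal N_2^q\ne0$, since $(L_\alpha-\mu I)^pP_\mu$ and $R_w(W-wI)^q$ are nonzero.

If $\mu\neq0$, then $\ell=p+q$. The only nonzero monomial in $\mathcal N_1,\mathcal N_2$ of degree at least $\ell$ is $\mathcal N_1^p\mathcal N_2^q$. Hence
$$
\mathcal N^\ell=\binom{p+q}{p}w^p\mu^q\,\mathcal N_1^p\mathcal N_2^q .
$$
If $\mu=0$, then $\ell=p$ and $\mathcal N=\mathcal N_1(w+\mathcal N_2)$, where $w+\mathcal N_2$ is invertible. The claims follow in both cases. ∎

The *mean* of a function $F$ is $\lim_{T\to\infty}\frac1T\int_0^TF(t)\,dt$.

**Lemma B.2.** *Let $F(t)=\sum_\omega c_\omega e^{i\omega t}$ be a real-valued finite sum over distinct real $\omega$, with $F\not\equiv0$. Then $F$ does not tend to $0$. If $F$ has mean $0$, then $\liminf F<0<\limsup F$.*

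*Proof.* The mean of $F^2$ is $\sum_\omega|c_\omega|^2>0$, which gives the first claim. Suppose that $F$ has mean $0$ and $\limsup F\le0$. Then $|F|=2\max(F,0)-F$ has mean $0$. As $F$ is bounded, so does $F^2$, a contradiction. The same argument applies to $-F$. ∎

### B.1 Proof of Theorem 4.2

*Proof of (3).* The solution is the finite sum
$$
x(t)=\sum_{\mu,w}e^{-t\mu w}\sum_{k\ge0}\frac{(-t)^k}{k!}\,\mathcal N^k(P_\mu x_0R_w). \tag{6}
$$
By hypothesis, every pair attaining $\gamma$ has $w\ne0$. Let $\ell$ be the order of the dominant pairs, and put
$$
y_j=\frac{(-1)^\ell}{\ell!}\,\mathcal N^\ell(P_{\mu_j}x_0R_{w_j}).
$$
By Lemma B.1, $L_\alpha y_j=\mu_jy_j$, and $x_0\mapsto y_j$ is a nonzero complex-linear map. Its kernel is a proper subspace of $\mathbb C^{N\times K}$. It also meets $\mathbb R^{N\times K}$ in a proper real subspace, since the real matrices span $\mathbb C^{N\times K}$. So all $y_j$ are nonzero for almost all $x_0$. They are then linearly independent, because they lie in different summands $\mathcal X_{\mu,w}$.

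Every other term of (6) has a smaller exponential rate or, by Lemma B.1, the same rate and a smaller power of $t$. Hence
$$
t^{-\ell}e^{-\gamma t}x(t)=y(t)+O(1/t),
$$
with an exponentially small error if $\ell=0$. The coefficients of $y(t)$ have modulus $1$, so $y(t)$ stays in a compact set that does not contain $0$. The function $\phi$ is invariant under scaling and Lipschitz near this set, which proves (3).

*Proof of (i).* Apply Proposition 3.2 to $M=L$ and $y=y_j/\|y_j\|_2$. The formula is the real part of (2). If $\mu_j=0$, then $\phi_j$ and all the stated endpoints equal $1$. Otherwise, $\phi_j=1-r\,\Re\mu_j/|\mu_j|$ with $r>0$. The bounds follow from those on $r$, since $|\mu|^\beta\,\Re\mu/|\mu|=\Re f_\beta(\mu)$.

*Proof of (ii).* If $J=1$, then $\phi(y(t))=\phi_1$ for all $t$. If $W$ is normal, the $R_w$ are mutually orthogonal Hermitian projections. Since $y_j=y_jR_{w_j}$, we get
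$$
\langle y_j,By_k\rangle=0\qquad\text{for all }B\in\mathbb C^{N\times N}\text{ whenever }w_j\ne w_k . \tag{7}
$$
If the $w_j$ are distinct, then (7) with $B=I$ and $B=L$ gives $\phi(y(t))=\phi_*$ for all $t$.

*Proof of (iii).* Put $B=(1-\phi_*)I-\frac12(L+L^{\mathsf H})$, and consider
$$
F(t)=\langle y(t),By(t)\rangle=\big(\phi(y(t))-\phi_*\big)\|y(t)\|_2^2 .
$$
All dominant products have real part $-\gamma$. So the mean of $F$ is the sum of $\langle y_j,By_k\rangle$ over the pairs $j,k$ with $\mu_jw_j=\mu_kw_k$.

If the products are distinct, only $j=k$ occurs. Suppose instead that $W$ is normal. Equal products with $j\ne k$ force $w_j\ne w_k$, because $w_j\neq0$. These terms vanish by (7). In both cases, the mean of $F$ is $\sum_j(\phi_j-\phi_*)\|y_j\|_2^2=0$.

If $F\equiv0$, the solution is $\phi_*$-FD by (3). Otherwise, Lemma B.2, the boundedness of $y(t)$ and (3) give the strict inequalities. ∎

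### B.2 Proofs of the Corollaries

**Proof of Corollary 4.3.** For $\alpha=\pm1$, the two endpoints in Theorem 4.2 (i) coincide. The claim on the spectrum is trivial for $\alpha=1$. If $\ker L=\ker L^{\mathsf H}$, then $L$ is unitarily similar to $B\oplus0$ with $B$ invertible. So $L_{-1}$ is unitarily similar to $(B^{\mathsf H})^{-1}\oplus0$, and its nonzero eigenvalues are $1/\bar\nu=f_{-1}(\nu)$ with $\nu\in\lambda(B)$.

If $L$ is normal, then $L_\alpha$ is obtained by applying the bijection $f_\alpha$ to the eigenvalues. Hence $Ly_j=f_{1/\alpha}(\mu_j)y_j$. ∎

**Proof of Corollary 4.4.** The equation $\Re(\mu W_{k,k})=\Re(\mu'W_{l,l})$ is a nontrivial real-linear condition on $W$, unless $(\mu,k)=(\mu',l)$ or $\mu=\mu'=0$. Almost every diagonal $W$ is invertible and satisfies none of these finitely many nontrivial conditions. Then either $J=1$ or all $\mu_j$ are $0$. In both cases, the $w_j$ are distinct and Theorem 4.2 (ii) applies. The common eigenvalue is the unique minimizer of $z\mapsto\Re(zw_1)$ on $\lambda(L_\alpha)$, so it is a vertex of the convex hull. ∎

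**Proof of Corollary 4.5.** For $y\ne0$ and $\alpha>0$, we claim that
$$
\phi(y)=0\iff Ly=y\iff L_\alpha y=y . \tag{8}
$$
Clearly, $Ly=y$ implies $\phi(y)=0$. If $\phi(y)=0$, then $\|L\|\le1$ and the Cauchy–Schwarz inequality give $Ly=y=L^{\mathsf H}y$. Hence $L^{\mathsf H}Ly=y$, and so $L_\alpha y=Ly=y$. Finally, $L_\alpha y=y$ implies $\phi(y)=0$ by Proposition 3.2, as $I_\alpha(1)=\{1\}$. This proves (8). In particular, $1\in\lambda(L_\alpha)$ if and only if $\mathcal G$ is weakly balanced.

By (3) and Lemma B.2, applied to $\mathscr E(y(t))$, we have $\phi(x(t))\to0$ if and only if $\phi(y(t))\equiv0$. By (8) and the linear independence of the $y_j$, this means that $\mu_j=1$ for all $j$.

Now assume the stated inequality, and consider any pair $(\mu,w)$. Note that $|\mu|\le\|L_\alpha\|\le1$. If $w\ge0$, then
$$
w\,\Re\mu\ge\min\{0,\lambda_K(W)\Re\lambda_1(L_\alpha)\}>\lambda_1(W).
$$
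If $w<0$, then $w\,\Re\mu\ge w\ge\lambda_1(W)$, with equality throughout only for $(\mu,w)=(1,\lambda_1(W))$. So this is the only dominant pair. ∎

### B.3 Explicit Euler

Put $z=1-h\mu w$. On $\mathcal X_{\mu,w}$, the first $t$ steps of the scheme act as
$$
(z-h\mathcal N)^t=\sum_k\binom tk z^{t-k}(-h\mathcal N)^k .
$$
Components with $z=0$ vanish after finitely many steps. Pairs with $w=0$ have $\log|z|=0$, so by hypothesis they do not attain $\gamma$. Since $\binom t\ell=\frac{t^\ell}{\ell!}(1+O(1/t))$, the proof of (3) applies with
$$
y_j=\frac{(-h/z_j)^\ell}{\ell!}\,\mathcal N^\ell(P_{\mu_j}x_0R_{w_j}),\qquad y(t)=\sum_j(z_j/|z_j|)^t\,y_j .
$$
Two dominant pairs have the same phase exactly when they have the same product. Lemma B.2 holds with the same proof for integer $t$, with $\omega$ taken modulo $2\pi$ and sums in place of integrals. The proofs of (i)–(iii) are then unchanged. ∎

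## C Appendix for Section 5

### C.1 Proof of Proposition 5.1

Let $\Pi$ exchange the first two coordinates, and put $z=(1,0,-\sqrt2)^{\mathsf T}/\sqrt3$. Then
$$
L=\begin{pmatrix}0&1/2&1/\sqrt2\\1&0&0\\0&1/\sqrt2&0\end{pmatrix}=\Big(I-\frac32zz^{\mathsf T}\Big)\Pi,\qquad L_\alpha=\big(I-(1+s)zz^{\mathsf T}\big)\Pi .
$$
Both factors of $L_\alpha$ are symmetric and fix $u=(\sqrt2,\sqrt2,1)^{\mathsf T}$, so they preserve the plane $u^\perp$. On this plane, $\Pi$ has trace $0$ and determinant $-1$, and $z^{\mathsf T}\Pi z=2/3$. Hence the restriction of $L_\alpha$ has trace $-\frac23(1+s)$ and determinant $s$. Its eigenvalues are
$$
-c\pm\Delta,\qquad c=\frac{1+s}3,\qquad \Delta=\frac{\sqrt{s^2-7s+1}}3 .
$$
For $\alpha=1$, they equal $(-1\pm i)/2$, which gives the graph frequencies. They are non-real exactly when $|\alpha|<\alpha_*$.

*Proof of $(|\alpha|<\alpha_*)$.* The component of $x(t)$ along $u$ decays. For almost all real $x_0$, the component in $u^\perp$ grows, and its direction runs periodically through all directions of that real plane. The matrix $\frac12(L+L^{\mathsf T})$ has trace $0$, the eigenvalue $1$ on $u$, and the eigenvalue $-3/4$ on $(1,-1,0)^{\mathsf T}$. Its third eigenvalue is thus $-1/4$. So the range of $\phi$ on $u^\perp$ is $[5/4,7/4]$.

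*Proof of $(|\alpha|>\alpha_*)$.* The only dominant pair is $(-m,1)$, where $m=c+\Delta$ and $s/m=c-\Delta$. The singular values of $L$ are $1,1,1/2$. Let $\theta$ be the weight of the unit eigenvector on the singular value $1/2$. Equality in (5) reads $1-\theta+\theta s^{-2}=m^{-2}$, so
$$
\theta=\frac{s^2(1-m^2)}{m^2(1-s^2)} .
$$
By (4),
$$
r=m\Big(1-\theta+\frac\theta{2s}\Big)=\frac{(1-\frac s2)\,m+(\frac12-s)\,\frac sm}{1-s^2}=\frac12+\frac{\Delta}{2(1-s)} .
$$
By Theorem 4.2 (ii), the solution is $(1+r)$-FD. ∎

### C.2 Proof of Theorem 5.2

We first build a nonnegative matrix with the required behavior. We then turn it into a weighted graph, and finally into a simple graph.

Put $m_k=|\mu_k|$ and $\xi_k=\mu_k/m_k$. The intervals $I_{\alpha_k}(m_k)$ have nonempty interior. After halving $\varepsilon$, we may assume that each $r_k$ is an interior point.

Call a square matrix $M$ *admissible* if its spectral radius is less than $\varepsilon$ and the following holds for each $k$.

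- The function $z\mapsto\Re(z\bar\mu_k)$ has a positive maximum on $\lambda(M_{\alpha_k})$, attained at only one point.
- This point is a simple eigenvalue at distance less than $\varepsilon$ from $\mu_k$.
- Its unit eigenvector $v$ satisfies $|\langle v,Mv\rangle-r_k\xi_k|<\varepsilon$.

We need a strongly connected simple graph with admissible SNA.

**Lemma C.1.** *Admissibility is an open condition and is invariant under unitary similarity. If $M$ is admissible, there is $\delta>0$ such that $M\oplus Y$ is admissible whenever $Y$ and all $Y_{\alpha_k}$ have spectral radius less than $\delta$.*

*Proof.* For $\alpha>0$, the function $t^\alpha$ is a uniform limit of odd polynomials $t\,g(t^2)$ on every interval $[0,C]$. The matrices $M\,g(M^{\mathsf H}M)$ then converge to $M_\alpha$ uniformly for $\|M\|\le C$. So $M\mapsto M_\alpha$ is continuous. Eigenvalues, and the eigenprojections of simple eigenvalues, depend continuously on the matrix. This proves openness. Unitary invariance is clear. For the last claim, take $\delta$ smaller than $\varepsilon$ and than each of the $S$ positive maxima. ∎

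The next construction uses the classical sensitivity of a long nilpotent shift to a corner entry (see Trefethen and Embree, 2005). Here the corner entry is created by the fractional power itself.

**Lemma C.2.** *There is an admissible matrix $T$ with nonnegative entries and $\|T\|<1$.*

*Proof. Step 1: an entry that vanishes at one exponent.* Let $u=(1,\sqrt2)^{\mathsf T}/\sqrt3$ and $\tilde u=(\sqrt2,-1)^{\mathsf T}/\sqrt3$. For $\beta\in(0,1]$, put
$$
B(\beta)=uu^{\mathsf T}-2^{-1/\beta}\,\tilde u\tilde u^{\mathsf T}.
$$
This matrix has norm $1$, and it is nonnegative because $2^{-1/\beta}\le1/2$. The upper left entry of $B(\beta)_\alpha$ is
$$
\kappa_\beta(\alpha)=\frac{1-2^{1-\alpha/\beta}}3,
$$
which vanishes exactly for $\alpha=\beta$.

*Step 2: a long cycle.* Fix $k$, and let $F=\{1\}\cup\{\alpha_l:l\ne k\}$. Then $F\subset(0,1]$ and $\alpha_k\notin F$. For $n>4|F|$, choose $2\times2$ matrices $C_1,\dots,C_n$ as follows. The positions $2,4,\dots,4|F|$ contain each $B(\beta)$, $\beta\in F$, exactly twice. All other positions contain $E=\operatorname{diag}(1,0)$. With $Z$ the cyclic shift $e_j\mapsto e_{j+1}$ on $\mathbb C^n$, put
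$$
G=(Z\otimes I_2)\operatorname{diag}(C_1,\dots,C_n).
$$
Then $G$ is nonnegative, $\|G\|=1$, and $G_\alpha$ is obtained by replacing each $C_j$ with $(C_j)_\alpha$. Since $E_\alpha=E$ and $EXE=X_{1,1}E$ for every $X$,
$$
\det(zI-G_\alpha)=\det\big(z^nI_2-(C_n)_\alpha\cdots(C_1)_\alpha\big)=z^n\Big(z^n-\prod_{\beta\in F}\kappa_\beta(\alpha)^2\Big).
$$
So $G_\alpha$ is nilpotent for $\alpha\in F$.

For $\alpha=\alpha_k$, the product is a number $\kappa>0$ that does not depend on $n$. The nonzero eigenvalues of $G_{\alpha_k}$ are simple and equal $\kappa^{1/n}\zeta$, where $\zeta^n=1$. By Proposition 3.2, the corresponding unit eigenvectors satisfy
$$
\langle g_\zeta,Gg_\zeta\rangle\in\zeta\cdot I_{\alpha_k}(\kappa^{1/n}).
$$
The interval on the right shrinks to $\{1\}$ as $n\to\infty$.

*Step 3: adjusting the moduli.* As $r_k$ is an interior point, there is $\sigma\in(m_k^{1/\alpha_k},1)$ with $r_k=m_k\sigma^{1-\alpha_k}$. Choose nonnegative unit vectors $a,b\in\mathbb R^2$ with $b^{\mathsf T}a=m_k\sigma^{-\alpha_k}\in(0,1)$, and put $R=\sigma ab^{\mathsf T}$. Then $R_{\alpha_k}$ has the eigenvalues $m_k$ and $0$, and
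$$
R_{\alpha_k}a=m_ka,\qquad\langle a,Ra\rangle=r_k .
$$
Put $T^{(k)}=G\otimes R$, and let $T=\bigoplus_kT^{(k)}$, with the same $n$ in all summands.

The matrix $T$ is nonnegative and nilpotent, and $\|T\|<1$. In $T_{\alpha_k}$, all summands except the $k$-th are nilpotent. So the nonzero eigenvalues of $T_{\alpha_k}$ are simple and equal $m_k\kappa^{1/n}\zeta$. Their unit eigenvectors are $v=g_\zeta\otimes a$, and $\langle v,Tv\rangle=r_k\langle g_\zeta,Gg_\zeta\rangle$.

Let $n\to\infty$ through common multiples of the orders of those $\xi_k$ that are roots of unity. Then $\xi_k^n\neq-1$ for all $k$. So the $n$-th root of unity nearest to $\xi_k$ is unique, and it tends to $\xi_k$. It gives the unique maximizer of $\Re(z\bar\mu_k)$. This eigenvalue tends to $\mu_k$, and $\langle v,Tv\rangle$ tends to $r_k\xi_k$. Hence $T$ is admissible for large $n$. ∎

**Lemma C.3.** *Let $T\in\mathbb R^{D\times D}$ be nonnegative with $\|T\|<1$, and let $Y^0=\begin{pmatrix}0&0\\1&0\end{pmatrix}$. Then $T\oplus Y^0$ is a limit of SNAs of graphs in which every weight $a_{i,j}$ is a positive integer.*

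*Proof.* The Neumann series of $\begin{pmatrix}0&T\\T^{\mathsf T}&0\end{pmatrix}$ converges. Applying it to $\mathbf 1$ yields positive vectors $u,v\in\mathbb R^D$ with $u=Tv+\mathbf 1$ and $v=T^{\mathsf T}u+\mathbf 1$.

Add two nodes $\mathsf s$ and $\mathsf t$. For $\eta>0$ and $i,j\le D$, define
$$
a_{i,j}=u_iT_{i,j}v_j,\qquad a_{i,\mathsf s}=u_i,\qquad a_{\mathsf t,j}=v_j,\qquad a_{\mathsf t,\mathsf s}=\eta^{-1},\qquad a_{\mathsf s,j}=a_{i,\mathsf t}=\eta,
$$
and let the remaining weights be $0$. The degrees satisfy
$$
d_i^{\rm in}=u_i^2+\eta,\qquad d_j^{\rm out}=v_j^2+\eta,\qquad d_{\mathsf s}^{\rm in}=d_{\mathsf t}^{\rm out}=D\eta,\qquad d_{\mathsf s}^{\rm out},\,d_{\mathsf t}^{\rm in}=\eta^{-1}+O(1).
$$
As $\eta\to0$, we get $L_{i,j}\to T_{i,j}$ and $L_{\mathsf t,\mathsf s}\to1$, while all other entries are $O(\sqrt\eta)$.

For fixed $\eta$, the SNA is continuous in the weights, so we may approximate all of them by positive rationals. Multiplying by a common denominator does not change the SNA. ∎

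The last step is a standard pseudorandom blow-up. It uses the quadratic Gauss sum bound (Lidl and Niederreiter, 1997, Chapter 5): for an odd prime $q$ and a nontrivial additive character $\chi$ of $\mathbb F_q^2$,
$$
\Big|\sum_{s\in\mathbb F_q}\chi(s,s^2)\Big|\le\sqrt q . \tag{9}
$$

**Lemma C.4.** *Let $L'$ be the SNA of a graph in which every weight $a_{i,j}$ is a positive integer. For every odd prime $q>\max a_{i,j}$, there is a strongly connected simple graph whose SNA is unitarily similar to $L'\oplus Y$, where $\|Y\|\le q^{-1/2}$.*

*Proof.* Replace each node $i$ by the nodes $(i,g)$ with $g\in\mathbb F_q^2$. Draw an edge from $(j,g')$ to $(i,g)$ if $g-g'$ belongs to
$$
\Gamma_{i,j}=\{(s,s^2+l):\ s\in\mathbb F_q,\ 1\le l\le a_{i,j}\}.
$$
This set has $qa_{i,j}$ elements and does not contain $0$. So the graph is simple, and all degrees are multiplied by $q$.

Each $\Gamma_{i,i}$ contains $(0,1)$ and $(1,2)$, which generate the finite group $\mathbb F_q^2$. So each fiber $\{i\}\times\mathbb F_q^2$ is strongly connected. Any two fibers are joined in both directions, so the whole graph is strongly connected.

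The Fourier transform on $\mathbb F_q^2$ splits the new SNA into the direct sum, over all characters $\chi$, of the matrices
$$
L^\chi_{i,j}=\frac{1}{q\sqrt{d_i^{\rm in}d_j^{\rm out}}}\sum_{g\in\Gamma_{i,j}}\chi(g).
$$
The trivial character gives $L'$. For the others, (9) gives $|L^\chi_{i,j}|\le q^{-1/2}L'_{i,j}$. Hence $\|L^\chi\|\le q^{-1/2}\|L'\|\le q^{-1/2}$. ∎

*Proof of Theorem 5.2.* Take $T$ from Lemma C.2. The matrix $Y^0$ is nilpotent and equals all its fractional powers. So $T\oplus Y^0$ is admissible by Lemma C.1. By openness and Lemma C.3, some graph with positive integer weights has an admissible SNA $L'$.

Apply Lemma C.4 to this graph. We have $\|Y\|\le q^{-1/2}$ and $\|Y_{\alpha_k}\|\le q^{-\alpha_k/2}$. By Lemma C.1, the SNA of the resulting simple graph is admissible for large $q$. ∎

### C.3 Proof of Proposition 5.3

Let $m=|\mu|$, and let $n\ge2$ be a multiple of the order of $\mu/m$. Consider
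$$
\Omega=\Big\{\sigma\in(0,1]^n:\ \prod_j\sigma_j^\alpha=m^n\Big\}.
$$
This set is connected, since it is convex in the coordinates $\log\sigma_j$. For $\sigma\in\Omega$, with $Z$ the cyclic shift as before, put
$$
A=\operatorname{diag}(H_1,\dots,H_n)(Z\otimes I_2),\qquad H_j=\frac12\begin{pmatrix}1+\sigma_j&1-\sigma_j\\1-\sigma_j&1+\sigma_j\end{pmatrix}.
$$
The matrix $A$ is invertible and doubly stochastic, so $L=A$. The diagonal entries of the $H_j$ give two directed cycles that cover all nodes. Since some $\sigma_j<1$, these cycles are joined in both directions, and the graph is strongly connected.

Diagonalizing the $H_j$ simultaneously, we obtain the unitary similarities
$$
L\cong Z\oplus\operatorname{diag}(\sigma_j)Z,\qquad L_\alpha\cong Z\oplus\operatorname{diag}(\sigma_j^\alpha)Z .
$$
The eigenvalues of $L_\alpha$ are therefore $\zeta$ and $m\zeta$, where $\zeta^n=1$. As $m>1$, the eigenvalue $\mu$ is simple and gives the only dominant pair.

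Its unit eigenvector lies in the second summand and satisfies $\mu v_j=\sigma_j^\alpha v_{j-1}$, with indices modulo $n$. By (4), $\langle v,Lv\rangle=r(\sigma)\mu/m$, where
$$
r(\sigma)=m\sum_j|v_j|^2\sigma_j^{1-\alpha}
$$
is continuous on $\Omega$.

If all $\sigma_j$ equal $m^{1/\alpha}$, then $r(\sigma)=m^{1/\alpha}$. If $\sigma=(m^{n/\alpha},1,\dots,1)$, then $|v_j|=m^{1-j}|v_1|$ for $1\le j\le n$. Hence $|v_1|^2=(1-m^{-2})/(1-m^{-2n})$, and
$$
r(\sigma)=m\Big(1-|v_1|^2+|v_1|^2\,m^{n(1-\alpha)/\alpha}\Big)\xrightarrow{\,n\to\infty\,}m^{-1}.
$$
For large $n$, the prescribed $r$ lies between these two values of $r(\sigma)$. Since $\Omega$ is connected, it is attained. ∎
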